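# A Short Proof of the Regret Bound for Policy Learning with α-Expected Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the regret bound of Fan, Qi and Xu (2025) for debiased maximization of α-expected welfare. Their score depends on both a policy and a threshold. We show that after symmetrization it splits into pieces that are monotone in the threshold, so that Lévy's inequality removes the threshold at the cost of a factor of two. What remains is the classical bound for a VC class with fixed weights. The resulting constant is smaller, and several of the original hypotheses are not needed. One regularity condition on the first-stage estimators is added, because the original statement is false without some such condition. It can be enforced by clipping and rounding the estimators.

## 1 Introduction

### 1.1 Motivation

The α-expected welfare of a treatment policy is the mean of the lowest α-fraction of the outcomes it produces. Fan, Qi and Xu (2025), henceforth FQX, learn a policy $\widehat\pi_n$ from a class $\Pi_n$ by maximizing a cross-fitted doubly robust estimate of this criterion. Their main result, Theorem 4.1, asserts that

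$$
\limsup_{n\to\infty}\frac{\mathbb E[\mathrm{Reg}(\widehat\pi_n)]}{\sqrt{\mathrm{VC}(\Pi_n)/n}}
\le \frac{30}{\alpha}\sqrt{\Xi+\Xi^\dagger}+72\sqrt{(\bar K/\alpha+1)^2+\Xi/\alpha^2}. \tag{1.1}
$$

Here $\Xi$ and $\Xi^\dagger$ are second moments of scores, $\kappa$ is the overlap constant, and $\bar K=3+2/\kappa$.

The difficulty, compared with mean welfare, is a threshold $\eta$ that is optimized along with the policy and enters the score nonlinearly. FQX treat the two parameters jointly. We eliminate $\eta$ before any chaining is done.

### 1.2 Main Contributions

First, we prove (1.1) with the smaller right-hand side $(20\sqrt\Xi+28\sqrt{\Xi^\dagger})/\alpha$. With known nuisance functions, our bound holds at every sample size. Outcomes need only have second moments. We do not use a growth condition on $\mathrm{VC}(\Pi_n)$, a lower bound on the second moment of the score, or uniform consistency of the nuisance estimators.

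Second, we correct the hypotheses. FQX's assumptions allow the fitted regression to depend arbitrarily on $\eta$. They also allow the fitted propensity score to degenerate on an event whose probability vanishes slowly. Either freedom can make the left side of (1.1) infinite, so **the theorem cannot be proved exactly as printed**. We add Assumption 3.2, which concerns only the fitted functions, and we make precise the expectation in FQX's rate condition. Corollary 3.1 dispenses with the added assumption when the fits are clipped and rounded.

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Appendix A contains the complete proof. Appendix B contains the counterexamples, on which the proof does not depend.

### 1.3 Related Literature

**Mean-optimal policy learning.** Kitagawa and Tetenov (2018) establish the rate $\sqrt{\mathrm{VC}/n}$ for empirical welfare maximization. Athey and Wager (2021) obtain it for doubly robust scores, with an explicit constant. Our chaining step is the standard one, in a weighted Hamming distance as in their work. Our decomposition of the nuisance error follows them and Chernozhukov et al. (2018).

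**Uniformity in a threshold.** Lee, Park and Shin (2020) handle tail averages of bounded losses by contraction. Huang et al. (2021) bound off-policy estimates of a distribution function uniformly in its argument, for a single policy. Leqi et al. (2022) separate the threshold from the hypothesis class by sorting the observations, which is the closest precedent we know for Lemma 3.2. Sorting followed by Lévy's inequality is a classical device, as is writing monotone functions as mixtures of indicators (see van der Vaart and Wellner, 1996, Section 2.6, for the latter). Our contribution is to make these devices apply to a doubly robust score, which is not monotone.

**Distributional objectives.** Qi, Pang and Liu (2023) introduced the same criterion for individualized decision rules. Mandal (2026) studies doubly robust policy learning under related ambiguity sets, with bounded outcomes. For distribution-valued outcomes, Huang et al. (2026) assume Lipschitz fitted curves and fitted propensities bounded away from zero. Assumption 3.2 is a weaker condition of that kind.

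The closest work is FQX, to whom the model, the estimator and the theorem are due. We use none of their lemmas.

We write $\mathbb P_m$ for the empirical measure of $m$ observations and $\|\cdot\|$ for the $L^2(P)$ norm. The variables $\xi_i$ are independent uniform signs, independent of the data. Suprema and maximizers are assumed measurable.

## 2 α-Expected Welfare and Debiased Estimation

### 2.1 Welfare Function and Identification

We observe i.i.d. copies of $(X,A,Y)$ with law $P$, where $A\in\{0,1\}$ and $Y=Y(A)$. Let $e_a(x)=\mathbb P(A=a\mid X=x)$. The following combines FQX's Assumptions 2.1 and 4.3.

**Assumption 2.1.** The pair $(Y(0),Y(1))$ is independent of $A$ given $X$. For $a\in\{0,1\}$, we have $e_a\ge\kappa>0$ and $\mathbb E[Y(a)^2]<\infty$.

Fix $\alpha\in(0,1)$. For a binary policy $\pi$, let $F_\pi$ be the distribution function of $Y(\pi(X))$, and set

$$
\mathbb W_\alpha(\pi)=\frac1\alpha\int_0^\alpha F_\pi^{-1}(t)\,dt,\qquad
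\mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi_n}\mathbb W_\alpha(\pi')-\mathbb W_\alpha(\pi).
$$

We write $d=\mathrm{VC}(\Pi_n)$ and assume $1\le d<\infty$. It may depend on $n$ in any way. Put

$$
u_\eta(y)=\min(y-\eta,0),\qquad \mu_a(x,\eta)=\mathbb E[u_\eta(Y(a))\mid X=x],\qquad \pi_a(x)=\mathbf 1\{\pi(x)=a\}.
$$

We compute $\mu_a$ from a regular conditional distribution, so $\mu_a(x,\cdot)$ is nonpositive, nonincreasing and 1-Lipschitz. For each $a$, the class $\{\pi_a:\pi\in\Pi_n\}$ has VC dimension $d$.

By the dual formula of Rockafellar and Uryasev (2002), $\mathbb W_\alpha(\pi)$ is the maximum over $\eta\in\mathbb R$ of

$$
\mathbb V(\pi,\eta)=\eta+\frac1\alpha\sum_{a=0}^1P[\pi_a\,\mu_a(\cdot,\eta)],
$$

and the maximum is attained at $F_\pi^{-1}(\alpha)$. These quantiles are bounded uniformly in $\pi$. As in FQX, fix a compact set $\mathcal B_Y$ containing a maximizer for every policy. Let $\bar\eta$ be its largest point and $\ell$ its diameter. Suprema over $\theta=(\pi,\eta)$ run over $\Pi_n\times\mathcal B_Y$.

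### 2.2 Debiased Estimator

Let $\omega_a=\mathbf 1\{A=a\}/e_a(X)$. The doubly robust score is

$$
g_\theta=\eta+\frac1\alpha\sum_{a=0}^1\pi_a(X)\Big[\mu_a(X,\eta)+\omega_a\{u_\eta(Y)-\mu_a(X,\eta)\}\Big],
$$

and the oracle criterion is $\mathbb V_n(\theta)=\mathbb P_ng_\theta$. The residual

$$
R_\eta=u_\eta(Y)-\mu_A(X,\eta)
$$

has mean zero given $(X,A)$, by unconfoundedness. Hence $\mathbb E\,\mathbb V_n(\theta)=\mathbb V(\theta)$.

Split the sample into a fixed number $K$ of equal folds. On each fold, replace $\mu_a$ and $e_a$ in $g_\theta$ by estimates $\widehat\mu_a$ and $\widehat e_a$ trained on the other folds, with $\widehat e_0=1-\widehat e_1$. Training may use independent randomization. Let $\widehat{\mathbb V}_n(\theta)$ be the average of the $n$ resulting scores, and let $\widehat\theta_n=(\widehat\pi_n,\widehat\eta_n)$ maximize it.

## 3 Asymptotic Upper Regret Bounds

### 3.1 Assumptions on Nuisance Estimators and a Preliminary Lemma

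**Assumption 3.1 (Rates).** There are $\zeta_\mu,\zeta_e>0$ with $\zeta_\mu+\zeta_e>1/2$ such that, for every fold and every $a$,

$$
\mathbb E\sup_\eta\|\widehat\mu_a(\cdot,\eta)-\mu_a(\cdot,\eta)\|^2=O(n^{-2\zeta_\mu}),\qquad
\mathbb E\|\widehat e_a-e_a\|^2=O(n^{-2\zeta_e}).
$$

This follows from FQX's Assumption 4.2(2) when the expectation there is over $X$ with the fit held fixed, as in their Appendix C. If that expectation also averages over training, the supremum has to be moved inside it, as above. Otherwise (1.1) can fail; see Example 3.

Call a fit *$C$-regular* if the following hold for $a\in\{0,1\}$.

- **(R1)** $\widehat e_a(x)\ge1/C$ for all $x$.
- **(R2)** $|\widehat\mu_a(x,\eta)-\widehat\mu_a(x,\eta')|\le C$ for all $x$ and all $\eta,\eta'\in\mathcal B_Y$.
- **(R3)** For any $x_1,\dots,x_m$ with $m\le n$, the set $\mathcal B_Y$ can be partitioned into at most $n^C$ cells such that $\frac1m\sum_i|\widehat\mu_a(x_i,\eta)-\widehat\mu_a(x_i,\eta')|\le1/n$ whenever $\eta$ and $\eta'$ share a cell.

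**Assumption 3.2 (Regularity).** For some constant $C$, the event $\mathcal E_n$ that all $K$ fits are $C$-regular satisfies $\mathbb P(\mathcal E_n^c)=o(\sqrt{d/n})$.

**Remark 3.1.** FQX's uniform consistency assumption already gives (R1) and (R2) with probability tending to one. The additions are (R3) and the rate for $\mathbb P(\mathcal E_n^c)$. Examples 1 and 2 show that neither can simply be omitted.

Condition (R3) holds if each $\widehat\mu_a(x,\cdot)$ has total variation at most $n^c$ for a fixed $c$. To see this, let $v(\eta)$ be the variation up to $\eta$, averaged over the $x_i$, and take the level sets of $\lfloor nv\rfloor$ as cells. Thus (R3) covers Lipschitz fits, and monotone fits satisfying (R2).

**Lemma 3.1.** Under Assumptions 2.1 and 3.1, for any fixed $C$, the error $r_n=\sup_\theta|\widehat{\mathbb V}_n(\theta)-\mathbb V_n(\theta)|$ satisfies $\mathbb E[r_n\mathbf 1_{\mathcal E_n}]=o(\sqrt{d/n})$.

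### 3.2 The Regret Bound

With $\tau=\mu_1-\mu_0$, the constants in (1.1) are

$$
\Xi=\sup_\eta\|\tau(\cdot,\eta)+(\omega_1-\omega_0)R_\eta\|^2,\qquad
\Xi^\dagger=\sup_\eta\|\mu_0(\cdot,\eta)+\omega_0R_\eta\|^2 .
$$

**Theorem 3.1.** Under Assumptions 2.1, 3.1 and 3.2,

$$
\limsup_{n\to\infty}\frac{\mathbb E[\mathrm{Reg}(\widehat\pi_n)]}{\sqrt{\mathrm{VC}(\Pi_n)/n}}\le\frac{20\sqrt\Xi+28\sqrt{\Xi^\dagger}}{\alpha}. \tag{3.1}
$$

In particular, (1.1) holds.

Any fit can be made regular, given a constant $\kappa_0\in(0,\kappa]$. Clip $\widehat e_a$ to $[\kappa_0,1-\kappa_0]$. Choose a grid of at most $n\ell+1$ points of $\mathcal B_Y$, and assign to each $\eta\in\mathcal B_Y$ a grid point $[\eta]$ within distance $1/n$. Replace $\widehat\mu_a(x,\eta)$ by

$$
\operatorname{median}\big\{\widehat\mu_a(x,\bar\eta),\ \widehat\mu_a(x,[\eta]),\ \widehat\mu_a(x,\bar\eta)+\ell\big\}. \tag{3.2}
$$

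**Corollary 3.1.** Under Assumptions 2.1 and 3.1 alone, the policy computed from these modified fits satisfies (3.1), and hence (1.1).

**Technical comparisons with FQX.** We rely here on the outline in their Section 4.3, not on their online supplement. They obtain the rate from a covering bound for the joint class $\{g_\theta\}$. They obtain the constant by chaining over that class in a specially constructed conditional semi-metric. We replace both steps by the following inequality.

**Lemma 3.2.** Fix $x_1,\dots,x_m$ and functions $h_1,\dots,h_m$ on $\mathcal B_Y$. Suppose that no $h_i$ changes sign and that each $|h_i|$ is nondecreasing. Then, with $H_i=h_i(\bar\eta)$,

$$
\mathbb E\sup_{\pi,\eta}\Big|\sum_i\xi_i\pi_a(x_i)h_i(\eta)\Big|
\le2\,\mathbb E\sup_\pi\Big|\sum_i\xi_i\pi_a(x_i)H_i\Big|
\le7\Big(d\sum_iH_i^2\Big)^{1/2}.
$$

The regression $\mu_a(x,\cdot)$ satisfies this hypothesis. The residual $R_\eta$ need not. However, symmetrizing the residual *conditionally on $(X,A)$* turns it into $\min(Y,\eta)-\min(Y',\eta)$, which does satisfy it. Applying Lemma 3.2 to the two pieces gives the next result.

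**Lemma 3.3.** Under Assumption 2.1, for every $n$,

$$
\mathbb E\sup_\theta|\mathbb V_n(\theta)-\mathbb V(\theta)|\le\frac{20\sqrt\Xi+28\sqrt{\Xi^\dagger}}{\alpha}\sqrt{\frac dn}.
$$

## 4 Concluding Remarks

For the oracle score, the threshold costs a factor of two and needs no covering argument. This reduction, the first inequality of Lemma 3.2, holds for every policy class. Complexity in the threshold matters only for the fitted regression, which need not inherit the shape of the true one. We have not tried to optimize the constants.

# Appendix

## A Proofs

### A.1 Standard Tools

We use the following published results.

**(T1) Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1). For an i.i.d. sample $Z_1,\dots,Z_m$ and a class of integrable functions,
$$\mathbb E\sup_f|(\mathbb P_m-P)f|\le\frac2m\mathbb E\sup_f\Big|\sum_i\xi_if(Z_i)\Big|.$$

**(T2) Finite maxima** (Boucheron, Lugosi and Massart, 2013, Section 2.5). If $v_1,\dots,v_N\in\mathbb R^m$ have Euclidean length at most $L$, then $\mathbb E\max_j|\langle\xi,v_j\rangle|\le L\sqrt{2\log(2N)}$.

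**(T3) Lévy's inequality** (Ledoux and Talagrand, 1991, Proposition 2.3). The partial sums $S_k$ of independent symmetric random vectors satisfy $\mathbb E\max_{k\le m}|S_k|\le2\,\mathbb E|S_m|$ in any norm $|\cdot|$.

**(T4) VC classes** (Sauer, 1972; Haussler, 1995, Corollary 1). A binary class of VC dimension $d$ has at most $(m+1)^d$ restrictions to $m$ points. For every probability measure $Q$ and every $\epsilon\in(0,1]$, it contains an $\epsilon$-net in $L^1(Q)$ of size at most $\mathrm e(d+1)(2\mathrm e/\epsilon)^d$.

Suppose that, for every sample, a class contains an $\epsilon$-net in $L^1(\mathbb P_m)$ of size at most $N$. Apply (T1), pass to the net, and then use (T2) and Jensen's inequality. This gives

$$
\mathbb E\sup_f|(\mathbb P_m-P)f|\le2\epsilon+2\Big(\frac{2\log(2N)}m\,\mathbb E\sup_f\mathbb P_mf^2\Big)^{1/2}. \tag{A.1}
$$

### A.2 Proof of Lemma 3.2

*Removing the threshold.* For $s\in(0,1)$, let $I_s(\eta)=\{i:|h_i(\eta)|>s|H_i|\}$. Then

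$$
\sum_i\xi_i\pi_a(x_i)h_i(\eta)=\int_0^1\sum_{i\in I_s(\eta)}\xi_i\pi_a(x_i)H_i\,ds.
$$

For fixed $s$, the sets $I_s(\eta)$ increase with $\eta$. They are therefore initial segments of a single ordering of the indices, which depends on neither $\pi$ nor $\xi$. Move the supremum inside the integral. Then apply (T3), in that ordering, to the vectors $(\xi_i\pi_a(x_i)H_i)_\pi$ with the supremum norm. This proves the first inequality.

*The classical bound.* We include this step only to fix its constant. We may assume $\sum_iH_i^2=1$. Let $T\subset\mathbb R^m$ be the finite set of vectors $(\pi_a(x_i)H_i)_i$. Squared distances in $T$ are $L^1(Q)$ distances between policies, where $Q$ puts mass $H_i^2$ at $x_i$. By (T4), for each $k\ge1$ there is an $8^{-k}$-net $T_k\subseteq T$ with

$$
2|T_k|\le2\mathrm e(d+1)(2\mathrm e\cdot64^k)^d\le(8\mathrm e^2\cdot 64^k)^d\le64^{(k+1)d}.
$$

For large $k$ we have $T_k=T$. Put $T_0=\{H/2\}$, and link each point of $T_k$ to a nearest point of $T_{k-1}$. The links have length $1/2$ when $k=1$, and at most $8^{1-k}$ when $k\ge2$. Every point of $T$ is $H/2$ plus one link from each level, so (T2) gives

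$$
\mathbb E\max_{t\in T}|\langle\xi,t\rangle|\le\frac12+\sqrt{2d\log64}\,\Big(\frac{\sqrt2}2+\sum_{k\ge2}8^{1-k}\sqrt{k+1}\Big).
$$

The series is at most $\sum_{k\ge2}k8^{1-k}=15/49$, and $\sqrt{2\log64}<2.9$. The right side is thus at most $\frac12+3\sqrt d\le\frac72\sqrt d$. ∎

### A.3 Proof of Lemma 3.3

We have

$$
\alpha(\mathbb V_n-\mathbb V)(\theta)=\sum_a\Big\{(\mathbb P_n-P)[\pi_a\mu_a(\cdot,\eta)]+\mathbb P_n[\pi_a\omega_aR_\eta]\Big\}.
$$

By (T1) and Lemma 3.2 with $h_i=\mu_a(X_i,\cdot)$,

$$
\mathbb E\sup_\theta\big|(\mathbb P_n-P)[\pi_a\mu_a(\cdot,\eta)]\big|\le14\,\|\mu_a(\cdot,\bar\eta)\|\sqrt{d/n}. \tag{A.2}
$$

We claim that, for any bounded function $w(X,A)$ and any sample size $m$,

$$
\mathbb E\sup_\theta\big|\mathbb P_m[\pi_awR_\eta]\big|\le7\sqrt2\,\|wR_{\bar\eta}\|\sqrt{d/m}. \tag{A.3}
$$

Given all the pairs $(X_i,A_i)$, draw independent copies $Y_i'$ of the $Y_i$, and set

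$$
h_i(\eta)=w(X_i,A_i)\{\min(Y_i,\eta)-\min(Y_i',\eta)\}.
$$

Averaging $h_i(\eta)$ over $Y_i'$ returns the value of $wR_\eta$ at observation $i$. Exchanging $Y_i$ and $Y_i'$ preserves the joint law and turns $h_i$ into $-h_i$. By Jensen's inequality, the left side of (A.3) is therefore at most

$$
\frac1m\,\mathbb E\sup_\theta\Big|\sum_i\xi_i\pi_a(X_i)h_i(\eta)\Big|.
$$

For $y\ge y'$, the difference $\min(y,\eta)-\min(y',\eta)$ is the length of $[y',y]\cap(-\infty,\eta]$. It is nonnegative and nondecreasing in $\eta$, so Lemma 3.2 applies given the data and the copies. Since $\mathbb E\,h_i(\bar\eta)^2=2\|wR_{\bar\eta}\|^2$, Jensen's inequality yields (A.3).

It remains to add the bounds. Evaluate all functions at $\bar\eta$, and put $\sigma_a=\|\omega_aR_{\bar\eta}\|$. The residual is conditionally centered and $\omega_0\omega_1=0$, so

$$
\|\tau\|^2+\sigma_0^2+\sigma_1^2\le\Xi,\qquad\|\mu_0\|^2+\sigma_0^2\le\Xi^\dagger.
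$$

Sum (A.2) and (A.3), with $w=\omega_a$, over $a$. Since $\|\mu_1\|\le\|\mu_0\|+\|\tau\|$, the total coefficient of $\sqrt{d/n}$ is at most

$$
28\|\mu_0\|+14\|\tau\|+7\sqrt2(\sigma_0+\sigma_1)\le28\sqrt{\Xi^\dagger}+\sqrt{392\,\Xi},
$$

by the Cauchy–Schwarz inequality. Finally, $392<20^2$. ∎

### A.4 Proof of Lemma 3.1

It suffices to treat one arm $a$ and one fold, of size $m=n/K$, on the event that its fit is $C$-regular. This event is determined by training. Let $\mathbb E'$ denote expectation given training, and let $\lesssim$ hide constants depending only on $C,K,\kappa,\ell$. Write

$$
\delta_\eta=\widehat\mu_a(\cdot,\eta)-\mu_a(\cdot,\eta),\quad
\rho=\sup_\eta\|\delta_\eta\|,\quad
\nu=\|\widehat e_a-e_a\|,\quad
\widehat\omega_a=\frac{\mathbf 1\{A=a\}}{\widehat e_a(X)}.
$$

Up to the factor $1/\alpha$, the error in the score is

$$
\pi_a(\widehat\omega_a-\omega_a)R_\eta+f_\theta,\qquad\text{where } f_\theta=\pi_a(1-\widehat\omega_a)\delta_\eta. \tag{A.4}
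$$

*The residual term.* By (A.3), its contribution is at most a constant times $\sqrt{d/n}\,\|(\widehat\omega_a-\omega_a)R_{\bar\eta}\|$. By (R1), for every $t>0$,

$$
\|(\widehat\omega_a-\omega_a)R_{\bar\eta}\|\lesssim t\nu+\|R_{\bar\eta}\mathbf 1\{|R_{\bar\eta}|>t\}\|.
$$

Take expectations, and let $n\to\infty$ and then $t\to\infty$. The contribution is $o(\sqrt{d/n})$.

*The mean of $f_\theta$.* We have $|Pf_\theta|=|P[\pi_a(1-e_a/\widehat e_a)\delta_\eta]|\le C\nu\rho$. By Cauchy–Schwarz and Assumption 3.1, $\mathbb E[\nu\rho]=o(n^{-1/2})$.

*The fluctuation of $f_\theta$.* Refine the cells in (R3) to have diameter at most $1/n$. There are still $n^{O(1)}$ cells, and on each of them $\delta_\eta$ varies by at most $2/n$ in $L^1(\mathbb P_m)$.

By (R2), the functions $b_\eta=|\delta_\eta-\delta_{\bar\eta}|$ are bounded by $C+\ell$. Hence $\delta_\eta^2\lesssim\delta_{\bar\eta}^2+b_\eta$, and also $Pb_\eta\le2\rho$. Applying (A.1) to $\{b_\eta\}$ gives

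$$
\mathbb E'\sup_\eta\mathbb P_m\delta_\eta^2\lesssim q_n,\qquad\text{where } q_n=\rho^2+\rho+\sqrt{\log n/n}.
$$

Now choose one $\eta$ from each cell and one policy for each restriction to the sample. By (T4), this gives an $O(1/n)$-net of $\{f_\theta\}$ with $\log(2N)\lesssim d\log n$. Since $|f_\theta|\le C|\delta_\eta|$, a second use of (A.1) gives

$$
\mathbb E'\sup_\theta|(\mathbb P_m-P)f_\theta|\lesssim\frac1n+\sqrt{\frac dn}\,\sqrt{q_n\log n}.
$$

By Assumption 3.1, $\mathbb E q_n$ decays polynomially in $n$. The expectation of the right side is therefore $o(\sqrt{d/n})$. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.1

Let $M=\mathbb V_n-\mathbb V$, and fix a nonrandom $\theta$. Since $\mathbb W_\alpha(\widehat\pi_n)\ge\mathbb V(\widehat\theta_n)$ and $\widehat{\mathbb V}_n(\widehat\theta_n)\ge\widehat{\mathbb V}_n(\theta)$,

$$
\mathbb V(\theta)-\mathbb W_\alpha(\widehat\pi_n)\le\{\sup M-M(\theta)\}+2r_n.
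$$

The term in braces is nonnegative, and $\mathbb EM(\theta)=0$. The left side is also at most $c=2\alpha^{-1}\mathbb E[|Y(0)|+|Y(1)|]$. Use the displayed bound on $\mathcal E_n$ and the bound $c$ on its complement. Taking expectations and then the supremum over $\theta$, we obtain

$$
\mathbb E[\mathrm{Reg}(\widehat\pi_n)]\le\mathbb E\sup M+2\,\mathbb E[r_n\mathbf 1_{\mathcal E_n}]+c\,\mathbb P(\mathcal E_n^c).
$$

Lemma 3.3, Lemma 3.1 and Assumption 3.2 bound the three terms and give (3.1). The first term on the right of (1.1) is at least $28\sqrt{\Xi^\dagger}/\alpha$, and the second is at least $20\sqrt\Xi/\alpha$. So (1.1) follows. ∎

For the corollary, the modified fits always satisfy (R1)–(R3) for a fixed $C$, with the level sets of $\eta\mapsto[\eta]$ as cells. Clipping does not increase $|\widehat e_a-e_a|$.

Applied to $\mu_a$ itself, formula (3.2) returns $\mu_a(x,[\eta])$. The median is 1-Lipschitz in the maximum norm, so the modified regression has pointwise error at most $|\delta_{[\eta]}|+|\delta_{\bar\eta}|+1/n$. Its $L^2(P)$ error is thus at most $2\rho+1/n$. Assumption 3.1 is preserved, with $\min(\zeta_\mu,1)$ in place of $\zeta_\mu$, and Theorem 3.1 applies. ∎

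## B Counterexamples Under the Original Assumptions

All three examples use the same design, with $n$ large. Let $X$ be uniform on $[0,1]$, and let $A$ and $S$ be Bernoulli$(1/2)$, all independent. Set

$$
Y(0)=2S,\qquad Y(1)=3S-1,\qquad\alpha=\tfrac12,\qquad\mathcal B_Y=[0,2].
$$

For $\eta\in[0,2]$ we then have

$$
\mu_a=-\frac{\eta+a}2,\qquad R_\eta=(S-\tfrac12)(\eta+A),\qquad\mathbb V(\pi,\eta)=\mathbb W_\alpha(\pi)=-\mathbb P(\pi(X)=1).
$$

Since $\tau=-1/2$, FQX's lower bound on the second moment of the score holds.

Let $\Pi_n$ consist of $\pi^*=\mathbf 1\{x\le1/2\}$ and $\pi'=\mathbf 1\{x>1/2-n^{-1/3}\}$. Then $d=1$ and $\mathrm{Reg}(\pi')=n^{-1/3}$. In each example, the fits are uniformly consistent in probability, and FQX's growth conditions hold with their exponent $b_o=1/10$.

All folds use the same fit. It has $\widehat\mu_0=\mu_0$ and $\widehat e_1\le3/4$, and it is exact outside $J=(1/2,1]$. Write $\delta_\eta=\widehat\mu_1(\cdot,\eta)-\mu_1(\cdot,\eta)$ and

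$$
\Delta_n(\eta)=\mathbb P_n\big[(\widehat\omega_1-\omega_1)R_\eta+(1-\widehat\omega_1)\delta_\eta\big].
$$

By Lemma 3.3, (A.3) and (A.4), uniformly in $\eta$,

$$
\begin{aligned}
\widehat{\mathbb V}_n(\pi^*,\eta)&=-\tfrac12+O_P(n^{-1/2}),\\
\widehat{\mathbb V}_n(\pi',\eta)&=-\tfrac12-n^{-1/3}+2\Delta_n(\eta)+O_P(n^{-1/2}).
\end{aligned}
$$

These expansions also hold conditionally on the auxiliary randomization below. So, outside an event of vanishing conditional probability, $\pi'$ is selected whenever $\Delta_n(\eta)\ge n^{-1/3}$ for some $\eta$.

**Example 1 (Irregular dependence on the threshold).** Take $\widehat e_1=1/2$. Divide $J$ into $n^3$ equal intervals, and list all their unions as $E_1,\dots,E_N$. Put $\delta_{1/j}=n^{-1/4}\mathbf 1_{E_j}$ for $j\le N$, and $\delta_\eta=0$ for all other $\eta$. All of FQX's hypotheses hold, with $\zeta_\mu=1/4$ and $\zeta_e=1$, under either reading of their rate condition. So do (R1) and (R2).

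With probability tending to one, no interval contains two observations. Some $E_j$ then contains exactly the untreated observations in $J$, and

$$
\Delta_n(1/j)=n^{-1/4}\,\mathbb P_n(X\in J,\ A=0)=n^{-1/4}\big(\tfrac14+o_P(1)\big).
$$

Hence $\mathbb E[\mathrm{Reg}(\widehat\pi_n)]\sim n^{-1/3}$.

**Example 2 (A rare failure of the propensity estimate).** Take $\widehat\mu_1=\mu_1$, and toss an independent coin that shows heads with probability $1/\log n$. Let $\widehat e_1=1/2$, except that on heads $\widehat e_1=1/n$ on $J_n=(1-n^{-1/2},1]$. All of FQX's hypotheses hold, with $\zeta_\mu=1$ and $\zeta_e=1/4$. The fit is regular with probability tending to one.

On heads,

$$
\Delta_n(0)=\frac{n-2}n\sum_{i:\,X_i\in J_n,\ A_i=1}\big(S_i-\tfrac12\big),
$$

which exceeds $1/4$ with probability tending to $1/2$. Hence $\mathbb E[\mathrm{Reg}(\widehat\pi_n)]\ge(\frac12-o(1))\,n^{-1/3}/\log n$.

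**Example 3 (The order of supremum and expectation).** Let $U$ be uniform on $[0,2]$ and independent of the data. Take

$$
\widehat e_1=\tfrac12+n^{-1/8}\mathbf 1_J,\qquad\delta_\eta=n^{-1/8}\mathbf 1_J\,\mathbf 1\{\eta=U\}.
$$

This fit is regular. For each fixed $\eta$, we have $\delta_\eta=0$ almost surely, so $\sup_\eta\mathbb E\|\delta_\eta\|^2=0$. The rate condition with the supremum outside the expectation therefore holds, with $\zeta_\mu=1$ and $\zeta_e=1/8$. However,

$$
\Delta_n(U)=\frac{n^{-1/8}}2\Big(1-\frac1{1+2n^{-1/8}}\Big)+O_P(n^{-1/2})=n^{-1/4}(1+o_P(1)).
$$

Hence $\mathbb E[\mathrm{Reg}(\widehat\pi_n)]\sim n^{-1/3}$.

In all three examples, the left side of (1.1) is infinite.

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89(1):133–161.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

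Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

Fan, Y., Qi, Y., and Xu, G. (2025). Policy learning with α-expected welfare. arXiv:2505.00256.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232.

Huang, A., Leqi, L., Lipton, Z. C., and Azizzadenesheli, K. (2021). Off-policy risk assessment in contextual bandits. arXiv:2104.08977.

Huang, Y., Leung, C. H., Wu, Q., and Zhang, Z. (2026). Wasserstein policy learning for distributional outcomes. arXiv:2606.19117.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2):591–616.

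Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J., Park, S., and Shin, J. (2020). Learning bounds for risk-sensitive learning. arXiv:2006.08138.

Leqi, L., Huang, A., Lipton, Z. C., and Azizzadenesheli, K. (2022). Supervised learning with general risk functionals. arXiv:2206.13648.

Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.

Qi, Z., Pang, J.-S., and Liu, Y. (2023). On robustness of individualized decision rules. *Journal of the American Statistical Association*, 118(543):2143–2157.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7):1443–1471.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
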